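\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\Viab}{\mathrm{Viab}}
\newcommand{\step}{\medskip\noindent$\bullet$ }

\begin{document}

\title{Dichotomy Theorem for Viability Kernels\\ of Monotone Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Managing a fish stock or an insect population often comes down to keeping
some indicators above thresholds forever. The initial states from which this
can be done form the viability kernel. For monotone models, conic comparison
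theorems allow one to discard dominated controls. We determine when the
remaining problem escapes the curse of dimensionality. We consider
cooperative networks in continuous time, built from linear couplings and from
a fixed finite family of nondecreasing, Lipschitz, efficiently computable
response functions. Controls are additive and range over a fixed rational
polytope, constraints are linear thresholds, and trajectories are bounded.
Membership in the infinite horizon kernel is to be decided up to a
margin~$\eps$ on the dynamics. If the polytope has a greatest element, or if
all the response functions are concave, this can be done in time polynomial
in the size of the model, in $1/\eps$ and in a bound on the coefficients and
trajectories. In every other case the problem is PSPACE-complete, even for
stable acyclic networks that are linear except for one unit. In an
application to restocking, the hard case is depensatory recruitment combined
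with a shared budget.
\end{abstract}

\section{Introduction}

Many objectives in the management of natural resources are permanent
constraints: a spawning biomass must not fall below a reference point, or the
mosquitoes that carry a protective bacterium must remain abundant. The
\emph{viability kernel} collects the states from which such constraints can
be met at all times \cite{Aubin,DLD}. Grid methods approximate it under weak
assumptions \cite{SP}, at a cost that is exponential in the number of state
variables. This rules them out for populations structured by stage or by
location.

Two kinds of structure have been used against this curse of dimensionality:
linearity \cite{Maidens} and monotonicity \cite{AS,DDGR}. De~Lara, Gajardo
and Vicencio \cite{DGV} showed that, when the dynamics preserves a conic
preorder, each control can be replaced by one that dominates it, without
changing the kernel of a suitable desirable set. They call this a
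\emph{reduction}. In their biocontrol example a single control is left, but
this is no longer so when two actions compete for one budget. Related work in
discrete time certifies invariance by finite trajectories
\cite{SB,SA,GZJ}, or speeds up grid methods \cite{SKZA}. The general
estimates there remain exponential in the dimension~$n$: the bound on the
length of a certificate in \cite{SB} is of order $\eps^{-n}$ for a
margin~$\eps$, and the algorithm of \cite{SKZA} stores a table over an
$(n-1)$-dimensional grid. These results leave open which monotone models can
be handled in high dimension, and how far a reduction must go in order to help.

We answer this question for cooperative networks with additive controls,
linear threshold constraints and bounded trajectories, when membership in the
kernel is decided up to a margin on the dynamics. A class of networks is
specified by a rational polytope~$\UU$ of controls and by a finite
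family~$\Sigma$ of nondecreasing, Lipschitz, efficiently computable response
functions. Theorem~\ref{th:main} classifies all such pairs. The problem is
solvable in polynomial time if $\UU$ has a greatest element or if every
function in~$\Sigma$ is concave. Otherwise it is PSPACE-complete, and a
violation of the constraints, although unavoidable, can be postponed for a
time exponential in a power of the size of the model. Thus, unless
$\mathrm{P}=\mathrm{PSPACE}$, the two known ways out are essentially the only
ones in this setting: linearity can be relaxed to concavity and no further,
and without concavity a reduction lifts the curse only if it leaves a single
control.

The main part of the work is the hardness proof. It has to succeed with
\emph{every} nonconcave response function, however slight the defect of
concavity, and with \emph{every} polytope that has no greatest element. It
uses one nonlinear unit and no feedback loop. The controller is made to write
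a computation into its own control signal, which linear chains store and the
thresholds check. The nonlinear unit forces the signal to be binary at
regular instants. On the tractable side, we bound the horizon that has to be
examined. These bounds hold for any pointed closed convex cone with nonempty
interior and, in the concave case, do not involve the dimension.

The form of the theorem comes from Schaefer's classification of
satisfiability problems \cite{Schaefer}. Its closest static analogue is the
result of Bodirsky, Jonsson and von Oertzen \cite{BJO} that linear
programming becomes NP-hard when one adds a semialgebraic relation that is
not essentially convex. Without monotonicity, hardness is known for the
stability of discrete time systems with a single nonlinearity \cite{BT}, and
robust reachability is tied to polynomial space \cite{AB,Blanc}. Smale's
construction \cite{Smale} places arbitrary dynamics inside a cooperative
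system, but it needs no control, so that by the tractable side of our theorem
it cannot give hardness with a margin. We borrow the dynamic satisfiability
problem of Orlin \cite{Orlin}, the approximation of delays by linear chains
\cite{MacDonald}, and the device of carrying a signal together with its
negation, familiar from monotone circuits \cite{Goldschlager}. The convexity
of monotone control problems is studied in \cite{RB}.

In Sect.~\ref{sec:setting}, we define the networks and the decision problem.
Sect.~\ref{sec:main} is devoted to the dichotomy theorem, which we apply to
restocking in Sect.~\ref{sec:application}. Two lemmas on differential
equations are proved in Appendix~\ref{app}.

\section{Monotone networks and viability kernels}
\label{sec:setting}

We recall conic preorders, viability kernels and reductions
in~\S\ref{ssec:kernels}. The networks and the decision problem are introduced
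in~\S\ref{ssec:networks}.

\subsection{Conic preorders, viability kernels and reductions}
\label{ssec:kernels}

Let $K\subset\RR^n$ be a closed convex cone with $K\cap(-K)=\{0\}$, and fix a
vector $e$ in its interior. We write $x\preceq x'$ when $x'-x\in K$, we denote
the dual cone by $K^\oplus$, and we use the norm
\[
\|x\|=\min\{s\ge0 \mid -se\preceq x\preceq se\}.
\]
Note that $\pm v\preceq w$ implies $\|v\|\le\|w\|$.

\begin{definition}\label{de:dynamics}
Let $\UU\subset\RR^m$ be compact. A \emph{monotone dynamics} is a continuous
mapping $f:\RR^n\times\UU\to\RR^n$ that is Lipschitz in the state, uniformly
in the control, and $K$-\emph{quasimonotone}: for all $u\in\UU$ and
$y\in K^\oplus$,
\[
x\preceq x' \text{ and } \scal{x'-x}{y}=0
\implies \scal{f(x',u)-f(x,u)}{y}\ge0 .
\]
\end{definition}

A \emph{control path} is a measurable mapping $u(\cdot):[0,+\infty)\to\UU$.
For each control path and initial state, the equation $\dot x=f(x,u(t))$ has
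a unique global solution.

\begin{definition}
A \emph{desirable set} is a closed set $\DD\subset\RR^n$ with
$\DD+K\subset\DD$. For $T\in[0,+\infty]$, we let $\VV_T(f,\DD)$ be the set of
initial states for which some control path keeps the solution in~$\DD$ at all
times $t\le T$. The \emph{viability kernel} is
$\VV(f,\DD)=\VV_{+\infty}(f,\DD)$.
\end{definition}

An absolutely continuous path $y(\cdot)$ is a \emph{subsolution} of $f$ if
$\dot y\preceq f(y,u(t))$ almost everywhere, for some control path. By
Lemma~\ref{lem:comparison}, it lies below the solution that has the same
control path and initial state. Therefore,
\begin{equation}\label{eq:sub}
y(\cdot) \text{ is a subsolution of $f$ with values in $\DD$ up to time $T$}
\implies y(0)\in\VV_T(f,\DD).
\end{equation}
In particular, $\VV_T(f+\theta e,\DD)$ increases with $\theta\in\RR$.

Following \cite[Definition~5]{DGV}, a \emph{reduction} is a measurable
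mapping $\phi:\UU\to\UU$ such that $f(x,u)\preceq f(x,\phi(u))$ for all
$(x,u)$. Restricting the controls to $\phi(\UU)$ leaves the kernel unchanged.
This is the equality case of \cite[Theorem~7]{DGV}, and it also follows
from~\eqref{eq:sub}.

\subsection{Networks and the viability problem with a margin}
\label{ssec:networks}

For networks, the cone is $K=\RR^n_+$ and $e=(1,\dots,1)$, so that the order
is componentwise and $\|\cdot\|$ is the maximum norm. We fix
\begin{itemize}
\item a nonempty polytope $\UU\subset\RR^m$ with rational vertices;
\item a finite family $\Sigma$ of \emph{response functions}
$\sigma:\RR^{k_\sigma}\to\RR$. Each is Lipschitz, nondecreasing in every
argument, and \emph{efficiently computable}: its value at a rational point can
be found to within $2^{-k}$ in time polynomial in $k$ and in the size of the
point.
\end{itemize}

\begin{definition}\label{de:network}
A $(\Sigma,\UU)$-\emph{network} with $n$ states and $r$ \emph{units} is a
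dynamics and a desirable set of the form
\begin{equation}\label{eq:network}
f(x,u)=Ax+\sum_{l=1}^r b_l\,\sigma_l(P_lx+p_l)+Cu+c,
\qquad
\DD=\{x\mid Gx\ge g\}.
\end{equation}
Here $\sigma_l\in\Sigma$, all coefficients are rational, and the off-diagonal
entries of~$A$, the vectors $b_l$ and the matrices $P_l$, $C$, $G$ are
nonnegative. The network is \emph{stable acyclic} if the states can be
numbered so that $f_i$ does not depend on $x_j$ for $j>i$, and depends on
$x_i$ only through a linear term with negative coefficient.
\end{definition}

Every network is a monotone dynamics. Reversing the signs of some coordinates
covers the other orthants, and writing a Lipschitz function of~$x_i$ as a
nondecreasing function minus a linear one covers density dependent mortality.
If $\UU$ has a greatest element $u^\sharp$ for the componentwise order, the
constant mapping $\phi\equiv u^\sharp$ is a reduction for all networks.

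\begin{definition}\label{de:problem}
An \emph{instance} of the problem $\Viab(\Sigma,\UU)$ consists of a network,
a rational initial state $x_0$, a rational \emph{margin} $\eps\in(0,1]$, and
an integer $S$ written in unary, such that
\begin{enumerate}[label=(\alph*)]
\item $n$, $r$, $1/\eps$ and the absolute values of all coefficients are at
most $S$;
\item\label{it:bounded} every solution of $\dot x=f(x,u(t))+w(t)$,
$x(0)=x_0$, where $u(\cdot)$ is a control path and $w(\cdot)$ is measurable
with $\|w(t)\|\le\eps$, satisfies $\|x(t)\|\le S$ for all $t\ge0$.
\end{enumerate}
It is a \emph{yes-instance} if $x_0\in\VV(f-\eps e,\DD)$, and a
\emph{no-instance} if $x_0\notin\VV(f+\eps e,\DD)$. An algorithm
\emph{solves} the problem if it answers correctly on all yes-instances and
no-instances.
\end{definition}

Condition~\ref{it:bounded} is an assumption on the input, which the algorithm
does not check. As $S$ is written in unary, polynomial time means polynomial
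in the length of the description, in $1/\eps$, and in the magnitude of the
coefficients and trajectories. We call the problem PSPACE-\emph{complete} if
it can be solved in polynomial space and if, for every language in PSPACE, a
polynomial time mapping sends its members to yes-instances and its nonmembers
to no-instances.

\section{Dichotomy theorem for viability kernels}
\label{sec:main}

In~\S\ref{ssec:tractable}, we compare finite and infinite horizons and derive
algorithms. In~\S\ref{ssec:hard}, we encode computations in a network with
one nonconcave unit. The main result is stated in~\S\ref{ssec:dichotomy}.

\subsection{Finite horizons and algorithms}
\label{ssec:tractable}

The first proposition holds for every cone $K$ as in~\S\ref{ssec:kernels}.
Its first case adapts the time averaging that produces equilibria in convex
viability problems \cite{Aubin}. Its second case reflects the tendency of
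cooperative systems to converge \cite{Hirsch}, and uses a dilation of time in
the manner of B\'enilan and Crandall \cite{BC}. We need only a polynomial
bound there, and do not try to optimize it.

\begin{proposition}\label{pr:horizon}
Let $f$ be a monotone dynamics, $\DD$ a desirable set, $x_0\in\RR^n$ and
$\eps,R,M>0$. Suppose that, for $0\le\theta\le\eps$, all solutions of
$f+\theta e$ starting at~$x_0$ satisfy $\|x(t)\|\le R$ and
$\|\dot x(t)\|\le M$. Then
\[
x_0\in\VV_T(f,\DD)\implies x_0\in\VV(f+\eps e,\DD)
\]
in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item\label{it:concave} The sets $\UU$ and $\DD$ are convex, $\scal{f}{y}$ is
concave in $(x,u)$ for all $y\in K^\oplus$, and $T\ge 2R/\eps$.
\item\label{it:greatest} There is a constant reduction $\phi\equiv u^\sharp$,
and $T\ge 8nRM/\eps^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may take $T$ finite. Let $x(\cdot)$ be a solution of $f$, with control
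path $u(\cdot)$, that starts at $x_0$ and stays in $\DD$ on $[0,T]$.
By~\eqref{eq:sub}, it suffices to build a subsolution of $f+\eps e$ that
starts at $x_0$ and stays in $\DD$ forever.

\step First, we treat case~\ref{it:concave}. For $t\in[0,T]$, set
\[
\bar x(t)=\Big(1-\frac tT\Big)x(t)+\frac1T\int_0^t x(s)\,ds,
\qquad
\bar u(t)=\Big(1-\frac tT\Big)u(t)+\frac1T\int_0^t u(s)\,ds,
\]
and keep both paths constant after time $T$. These are averages, so that
$\bar x(t)\in\DD$ and $\bar u(t)\in\UU$. For almost every $t<T$ we have
$\dot{\bar x}(t)=(1-t/T)\dot x(t)$, and Jensen's inequality gives
\[
f\big(\bar x(t),\bar u(t)\big)\succeq
\Big(1-\frac tT\Big)\dot x(t)+\frac{x(t)-x_0}{T}
\succeq \dot{\bar x}(t)-\eps e .
\]
For $t>T$ it gives $f(\bar x,\bar u)\succeq (x(T)-x_0)/T\succeq-\eps e$,
while $\dot{\bar x}=0$. Hence $\bar x(\cdot)$ is the desired subsolution.

\step Second, we show that a nondecreasing curve in the ball of radius $R$
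has length at most $2nR$. Let $v_1,\dots,v_k\in K\setminus\{0\}$ satisfy
$\sum v_i\preceq2Re$. If $k>n$, choose a nontrivial relation $\sum c_iv_i=0$,
with its sign such that $\sum c_i\|v_i\|\ge0$. Some $c_i$ is negative, since
$K$ is pointed. Replace each $v_i$ by $(1+sc_i)v_i$, with the largest $s$ that
keeps the factors nonnegative. This removes a vector, preserves $\sum v_i$
and does not decrease $\sum\|v_i\|$. We may thus assume $k\le n$, and then
$\sum\|v_i\|\le2nR$.

\step Third, we treat case~\ref{it:greatest}. For $\theta\in[0,\eps]$, let
$x^\theta(\cdot)$ solve $\dot x=f(x,u^\sharp)+\theta e$ from~$x_0$. It lies
above $x(\cdot)$, hence in $\DD$ on $[0,T]$. If $\theta<\theta'$ are close and
$s=\pm(\theta'-\theta)/M$, the path $t\mapsto x^\theta((1+s)t)$ is a
subsolution of $f(\cdot,u^\sharp)+\theta'e$. Therefore
$x^\theta((1+s)T)\preceq x^{\theta'}(T)$. The curve
$\theta\mapsto x^\theta(T)$ is Lipschitz and nondecreasing. At its points of
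differentiability, letting $\theta'\downarrow\theta$ gives
\[
\pm\frac TM\,\dot x^\theta(T)\preceq\partial_\theta x^\theta(T).
\]
By the second step, $\|\partial_\theta x^\theta(T)\|\le4nR/\eps$ at one such
point $\theta\le\eps/2$. There, $\|\dot x^\theta(T)\|\le\eps/2$, so that
$f(x^\theta(T),u^\sharp)+\eps e\succeq0$. The path
$t\mapsto x^\theta(\min(t,T))$ is the desired subsolution.
\end{proof}

We return to networks. We use the following consequence of the ellipsoid
method \cite[Theorem~4.3.13]{GLS}, applied in the affine hull of the feasible
set. If a concave function has a known Lipschitz constant and is efficiently
computable, then its maximum over a polytope given by rational inequalities
can be approximated to within~$2^{-k}$ in time polynomial in $k$ and in the
size of the data.

\begin{proposition}\label{pr:algorithms}
The problem $\Viab(\Sigma,\UU)$ can be solved in polynomial space. It can be
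solved in polynomial time if all functions in $\Sigma$ are concave, or if
$\UU$ has a greatest element.
\end{proposition}

\begin{proof}
We can compute integers $L,M\ge1$, polynomial in $S$, such that $f$ is
$L$-Lipschitz in~$x$ and $\|f(x,u)\|+\eps\le M$ for $\|x\|\le S$. Put
$h=\eps/(16LM)$.

\step First, we discretize time. Call a sequence $(y_k,u_k)$
\emph{admissible} if
\[
y_0=x_0,\quad y_k\in\DD,\quad \|y_k\|\le S+1,\quad
\|y_{k+1}-y_k\|\le2Mh,\quad u_k\in\UU .
\]
Its \emph{slack} is the infimum, over all steps, of the components of
$f(y_k,u_k)-(y_{k+1}-y_k)/h$.

For a yes-instance, take a solution $x(\cdot)$ of $f-\eps e$ that stays
in~$\DD$. Set $y_k=x(kh)$, and let $u_k$ be the mean of the control over
$[kh,(k+1)h]$. As the control is additive, this is an infinite admissible
sequence with slack at least $\eps-LMh=15\eps/16$. Moreover, $\|y_k\|\le S$
and $\|y_{k+1}-y_k\|\le Mh$.

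Conversely, take an admissible sequence with $T/h$ steps and nonnegative
slack, where $T\le+\infty$. Its affine interpolation stays in the convex set
$\DD$, and is a subsolution of $f+2LMh\,e$. By~\eqref{eq:sub},
\begin{equation}\label{eq:sound}
x_0\in\VV_T\big(f+\tfrac\eps2e,\DD\big).
\end{equation}

\step Second, we prove the bound on space. Choose a finite set of rational
controls, of polynomial size, that approximates $C\UU$ to within $\eps/16$.
Form a graph whose vertices are the points of the grid
$x_0+(\eps h/16)\mathbb{Z}^n$ that lie in $\DD$ and have norm at most $S+1$.
Draw an arc from $y$ to $y'$ if $\|y'-y\|\le2Mh$ and if, for one of the chosen
controls, the slack of this step, computed to within $\eps/4$, is at least
$\eps/2$.

For a yes-instance, round the sequence of the first step upwards to the grid,
and round its controls. The points remain in $\DD$ and the slack remains at
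least $3\eps/4$, so that an infinite path leaves~$x_0$. Conversely, such a
path gives~\eqref{eq:sound} with $T=+\infty$, which excludes a no-instance.
Vertices have polynomial size and arcs are recognized in polynomial time.
Hence the existence of a cycle reachable from $x_0$ is decidable in
polynomial space, by Savitch's theorem \cite{Savitch}.

\step Third, suppose that all functions in $\Sigma$ are concave. Let $T$ be
the first multiple of $h$ above $4S/\eps$. The admissible sequences with
$T/h$ steps form a rational polytope of polynomial size, on which the slack
is a concave function. We answer no if the polytope is empty. Otherwise we
compute the maximal slack to within $\eps/4$, and answer yes if the result is
at least $\eps/2$. Every yes-instance is accepted. An accepted instance
satisfies~\eqref{eq:sound}, and Proposition~\ref{pr:horizon}\ref{it:concave},
applied to $f+\frac\eps2e$ with margin $\eps/2$, gives
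$x_0\in\VV(f+\eps e,\DD)$.

\step Fourth, suppose that $\UU$ has a greatest element $u^\sharp$. Let $T$ be
the first multiple of $h$ above $32nSM/\eps^2$. Run the Euler scheme from
$x_0$ with step $h$ up to time $T$, rounding $f(y_k,u^\sharp)$ to a fixed
dyadic grid with error at most $\eps/8$. By induction on the steps and
Definition~\ref{de:problem}\ref{it:bounded}, the Euler polygon satisfies
$\|y\|\le S$ and $\|\dot y-f(y,u^\sharp)\|\le\eps/2$. We answer yes if all its
vertices lie in $\DD$. By Lemma~\ref{lem:comparison}, the polygon lies above
every solution of $f-\eps e$ from~$x_0$, so that every yes-instance is
accepted. An accepted instance satisfies~\eqref{eq:sound}, and we conclude as
before, using Proposition~\ref{pr:horizon}\ref{it:greatest}.
\end{proof}

\subsection{Encoding computations with one nonconcave unit}
\label{ssec:hard}

We begin by extracting a trade-off between two quantities from any control
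polytope that has no greatest element.

\begin{lemma}\label{lem:tradeoff}
Suppose that $\UU$ has no greatest element. There exist $u^+,u^-\in\UU$ and
nondecreasing affine functions $\alpha^+,\alpha^-:\RR^m\to\RR$, with rational
coefficients, such that
\[
\alpha^\pm(u^\pm)=1,\qquad \alpha^\pm(u^\mp)=-1,\qquad
\text{and}\qquad \alpha^\pm\le1,\quad \alpha^++\alpha^-\le0
\ \text{ on }\UU .
\]
\end{lemma}

\begin{proof}
Let $H(y)=\max_{u\in\UU}\scal{y}{u}$. If $H$ were additive on nonnegative
integer vectors, a maximizer of $u_1+\dots+u_m$ would maximize each
coordinate. Hence there are two such vectors $y_0,y_1$ with
$H(y_0+y_1)<H(y_0)+H(y_1)$. Put $y_s=(1-s)y_0+sy_1$. The convex piecewise
affine function $s\mapsto H(y_s)$ has a breakpoint $s_*\in(0,1)$, which is
rational. For a small rational $\tau>0$, one vertex $u^+$ is a maximizer for
all $s\in[s_*-\tau,s_*]$, and another vertex $u^-$ is a maximizer for all
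$s\in[s_*,s_*+\tau]$. Set $y^\pm=y_{s_*\mp\tau}\ge0$. The affine function
$s\mapsto\scal{y_s}{u^+-u^-}$ vanishes at $s_*$ and has negative slope, so
that
\[
\Delta=\scal{y^+}{u^+-u^-}=\scal{y^-}{u^--u^+}>0 .
\]
Define $\alpha^\pm(u)=1+2\scal{y^\pm}{u-u^\pm}/\Delta$. The first three
properties are immediate. The last one follows from
$\alpha^+(u)+\alpha^-(u)=4\scal{y_{s_*}}{u-u^+}/\Delta$.
\end{proof}

Now we describe the discrete problem to be encoded. An instance of the
\emph{window problem} consists of an integer $N$, a formula $\Phi$ and an
initial word $w_{-N},\dots,w_0\in\{-1,1\}$. The formula is a conjunction of
clauses. A clause is a set $\Gamma$ of at most six pairs
$(j,s)\in\{0,\dots,N\}\times\{-1,1\}$, and the \emph{window}
$(w_{k-N},\dots,w_k)$ satisfies it if $w_{k-j}=s$ for some $(j,s)\in\Gamma$.
This is equivalent to
\begin{equation}\label{eq:clause}
\sum_{(j,s)\in\Gamma}s\,w_{k-j}\ge2-|\Gamma| .
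\end{equation}
We require that the initial word satisfy $\Phi$ and that the two constant
words do not. The instance \emph{survives until} $T\in\mathbb{N}\cup\{+\infty\}$
if the initial word extends to a sequence whose windows satisfy $\Phi$ for all
integers $0\le k\le T$. The next lemma is a serial form of a result of Orlin
\cite{Orlin}.

\begin{lemma}\label{lem:window}
It is PSPACE-hard to decide whether an instance survives forever. For every
$d\ge2$, there is an instance of size polynomial in $d$ that survives until
$2^d$, but not forever.
\end{lemma}

\begin{proof}
Take a deterministic machine that halts in polynomial space, and an input.
Let an accepting configuration be its own successor, and let a rejecting one
have none. Let a \emph{block} $\xi\in\{-1,1\}^q$ list a configuration together
with the gate values of a circuit for the step that produced it. The successor
relation between blocks is then a polynomial size conjunction
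$\Psi(\xi,\xi')$ of clauses with at most three literals. We compute the first
two blocks $\xi^0,\xi^1$. The input is accepted if and only if they extend to
an infinite sequence with $\Psi(\xi^i,\xi^{i+1})$ for all $i$.

Encode a block by the word
\[
(-1,1,1,1,-1,\ \xi_1,-\xi_1,\ \dots,\ \xi_q,-\xi_q).
\]
Let $N+1=2(2q+5)$, and let the initial word encode $\xi^0,\xi^1$. Call a
window \emph{aligned} if its entries number 2, 3 and 4 are equal to~$1$. The
formula $\Phi$ says that
\begin{itemize}
\item the first four entries of the window are not all equal;
\item if the window is aligned, the entries number 2, 3 and 4 of its second
half are equal to~$1$;
\item if the window is aligned, $\Psi$ holds for the two blocks read from the
entries number $6,8,\dots,2q+4$ of its two halves.
\end{itemize}
These are clauses with at most six literals. In a concatenation of encoded
blocks, three equal consecutive entries occur only at positions 2 to 4 of a
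block. Hence all windows of an encoded computation satisfy~$\Phi$. Conversely,
if all windows satisfy~$\Phi$, then by induction every $(2q+5)$-th window is
aligned, and these windows spell a computation.

For the last claim, replace the machine by a $d$-bit counter that starts at
zero and whose largest value has no successor.
\end{proof}

The next lemma replaces sequences by real signals. The difficulty is that the
constraints must be the same at all times, including the transitions between
letters, and that no clock is available. Let $\chi:\RR\to\RR$ be continuous,
with
\begin{equation}\label{eq:chi}
\chi(\pm1)=0,\qquad \chi<0\text{ on }(-1,1),\qquad
\min_{[-1,1]}\chi=\chi(z_*)=-1 .
\end{equation}
We set $\rho=1-|z_*|\in(0,1]$ and $\delta=\rho/10$, and fix a rational
$\eta>0$ such that
\begin{equation}\label{eq:eta}
12\eta<\min_{|s|\le1-\delta}|\chi(s)| .
\end{equation}
In particular, $12\eta<1$. The \emph{signal} of a sequence $(w_k)_{k\ge-N}$
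is the continuous function $z:\RR\to[-1,1]$ that equals $w_k$ on
$[k-\frac14,k+\frac14]$, is affine between these intervals, and is constant
before $-N$. It is $4$-Lipschitz. Its restriction $z^0$ to $(-\infty,0]$
depends only on the initial word. We consider the following inequalities, with
a tolerance $\tau\ge0$:
\begin{subequations}\label{eq:signal}
\begin{align}
\chi\big(z(t-j)\big)+\chi\big(z(t-j'-\tfrac12)\big)&\ge-1-\tau
&&\text{for all } j,j'\in\{0,\dots,N\},\label{eq:binary}\\
\sum_{(j,s)\in\Gamma}s\,z(t-j)&\ge2-|\Gamma|-\tau
&&\text{for all clauses }\Gamma .\label{eq:logic}
\end{align}
\end{subequations}

\begin{lemma}\label{lem:signal}
Consider an instance of the window problem.
\begin{enumerate}[label=(\roman*)]
\item\label{it:encode} If it survives until $T$, the signal of a corresponding
sequence satisfies~\eqref{eq:signal} with $\tau=0$ for $0\le t\le T$.
\item\label{it:decode} If some $(4+\rho)$-Lipschitz function $z:\RR\to\RR$
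extends $z^0$ and satisfies~\eqref{eq:signal} with $\tau=12\eta$ for all
$t\ge0$, then the instance survives forever.
\end{enumerate}
\end{lemma}

\begin{proof}
For~\ref{it:encode}, one of $t$ and $t-\frac12$ lies within $\frac14$ of an
integer. Hence one term in~\eqref{eq:binary} vanishes, and the other is at
least $-1$. The vector $(z(t-j))_{0\le j\le N}$ is a convex combination of the
windows ending at $\lfloor t\rfloor$ and $\lceil t\rceil$, so
that~\eqref{eq:logic} follows from~\eqref{eq:clause}.

For~\ref{it:decode}, put $\Lambda=4+\rho$. Call a time $t\ge0$ \emph{clean} if
$|z(t-j)|\ge1-\delta$ for $j=0,\dots,N$. Its \emph{word} is the list of the
signs of $z(t-N),\dots,z(t)$. Time $0$ is clean, and its word is the initial
word.

\step First, the word of a clean time satisfies $\Phi$. Indeed, for a violated
clause, the left side of~\eqref{eq:logic} would be at most
$-|\Gamma|(1-\delta)\le-|\Gamma|+0.6$, whereas the right side exceeds
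$1-|\Gamma|$.

\step Second, from a clean time $t$ we construct a later one. The word of $t$
is not constant, so that $z(t-j-1)$ and $z(t-j)$ have opposite signs for some
$j\in\{0,\dots,N-1\}$. Since $|z_*|<1-\delta$, there is a time
$t_*\in(t-j-1,t-j)$ with $z(t_*)=z_*$. The values of $z$ at the two ends of
this interval differ from $z_*$ by at least $\rho-\delta$. Thus $t_*$ is at
distance at least $(\rho-\delta)/\Lambda$ from both ends, and
$t'=t_*+j+\frac32$ satisfies
\begin{equation}\label{eq:phase}
|t'-1-t|\le\frac12-\frac{\rho-\delta}{\Lambda}.
\end{equation}
Apply~\eqref{eq:binary} at time $t'$ with $j'=j+1$. Its second term is
$\chi(z_*)=-1$. Therefore $\chi(z(t'-i))\ge-12\eta$ for $i=0,\dots,N$, and
$t'$ is clean by~\eqref{eq:eta}.

\step Third, we compare the two words. By~\eqref{eq:phase}, for
$i=0,\dots,N-1$,
\[
|z(t'-i-1)-z(t-i)|\le\frac\Lambda2-\rho+\delta=2-4\delta .
\]
Both numbers have modulus at least $1-\delta$, so they have the same sign.
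Hence the word of $t'$ is obtained from that of $t$ by deleting the oldest
letter and appending a new one. Iterating from $t=0$, we obtain an infinite
sequence whose windows all satisfy $\Phi$.
\end{proof}

We can now build the network.

\begin{proposition}\label{pr:hard}
Suppose that $\UU$ has no greatest element and that $\sigma\in\Sigma$ is not
concave. From an instance of the window problem, one can construct in
polynomial time an instance of $\Viab(\Sigma,\UU)$, whose network is stable
acyclic with one unit, such that
\begin{enumerate}[label=(\roman*)]
\item\label{it:complete} if the first instance survives until $T$, then
$x_0\in\VV_T(f-\eps e,\DD)$;
\item\label{it:sound} if $x_0\in\VV(f+\eps e,\DD)$, then the first instance
survives forever.
\end{enumerate}
\end{proposition}

\begin{proof}
The proof has five parts.

\step First, we fix constants that depend only on $\sigma$ and $\UU$. As
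$\sigma$ is not concave, there is a segment on which it lies somewhere
strictly below its chord. Take a maximal open subsegment on which this
happens, and write it as $\{a+sa'\mid -1<s<1\}$. Subtracting the chord and
rescaling, we obtain a Lipschitz function
\[
\chi(s)=\gamma\,\sigma(a+sa')+\beta s+\beta_0,\qquad\gamma>0,
\]
that satisfies~\eqref{eq:chi}. This determines $\rho$, $\delta$ and $\eta$. We
also fix a rational $\kappa\in(0,\rho/3]$. Split $a'$ and $\beta$ into positive
and negative parts, and approximate all coefficients by rationals. This gives
a function
\[
\widehat\chi(s^+,s^-)=\widehat\gamma\,
\sigma(\widehat a+s^+a^++s^-a^-)+\beta^+s^++\beta^-s^-+\widehat\beta_0 ,
\]
with rational coefficients and $\widehat\gamma,a^\pm,\beta^\pm\ge0$, such that
\begin{equation}\label{eq:approx}
|\widehat\chi(s,-s)-\chi(s)|\le\eta/4\qquad\text{for }|s|\le2 .
\end{equation}
Finally, we take $\alpha^\pm$ and $u^\pm$ from Lemma~\ref{lem:tradeoff}.

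\step Second, we define the instance. Let $B$ be a large even integer, to be
chosen below in terms of the constants just fixed, and set
\[
\lambda=B(N+1),\qquad\eps=1/\lambda,\qquad J=\lambda(N+1).
\]
The $3J+2$ states are $Z^\pm$ and $X^\pm_k$, $Y_k$ for $0\le k<J$. The
dynamics is
\begin{subequations}\label{eq:hard}
\begin{align}
\dot Z^\pm&=(4+\kappa)\,\alpha^\pm(u)-\kappa Z^\pm,\\
\dot X^\pm_k&=\lambda(X^\pm_{k-1}-X^\pm_k),
&&\text{where } X^\pm_{-1}\text{ stands for }Z^\pm,\\
\dot Y_k&=\lambda(Y_{k-1}-Y_k),
&&\text{where } Y_{-1}\text{ stands for }\widehat\chi(Z^+,Z^-).
\end{align}
\end{subequations}
Initially, $Z^\pm=\pm w_0$ and $X^\pm_k=\pm z^0(-k/\lambda)$, while $Y_k$ is a
rational number within $\eta/4$ of $\widehat\chi(X_k^+,X_k^-)$. Writing $X^s$
for $X^+$ or $X^-$ according to the sign of~$s$, we define $\DD$ by
\begin{subequations}\label{eq:hardD}
\begin{align}
Z^\pm&\ge-1-6\eta,\label{eq:Da}\\
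Y_{\lambda j}+Y_{\lambda(j'+1/2)}&\ge-1-6\eta
&&\text{for all } j,j'\in\{0,\dots,N\},\\
\sum_{(j,s)\in\Gamma}X^s_{\lambda j}&\ge2-|\Gamma|-6\eta
&&\text{for all clauses }\Gamma .
\end{align}
\end{subequations}
This is a stable acyclic network with one unit. Under disturbances of norm at
most $\eps$, the states $Z^\pm$ remain bounded by a constant, and each step
along a chain adds at most $\eps/\lambda$ to the bound on the previous state.
As $J\eps/\lambda\le1$, all states remain bounded by a constant. Hence
Definition~\ref{de:problem} is satisfied with $S=O(N^2)$.

\step Third, we reduce the controls to a segment. For $v\in[-1,1]$, the control
$u_v=\frac{1+v}2u^++\frac{1-v}2u^-$ satisfies $\alpha^\pm(u_v)=\pm v$. For
$u\in\UU$, put $v=\max(\alpha^+(u),-1)$. By Lemma~\ref{lem:tradeoff}, we have
$v\in[-1,1]$ and $\alpha^\pm(u)\le\pm v$. Thus $u\mapsto u_v$ is a reduction,
and it suffices to consider control paths $u_{v(t)}$.

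With such a path we associate the function $z$ that equals $z^0$ on
$(-\infty,0]$ and solves
\begin{equation}\label{eq:z}
\dot z=(4+\kappa)v(t)-\kappa z,\qquad t\ge0 .
\end{equation}
Along the corresponding solution of $f+\theta e$, where $|\theta|\le\eps$, we
have
\begin{equation}\label{eq:head}
|Z^\pm(t)\mp z(t)|\le\eps/\kappa .
\end{equation}

\step Fourth, we show that the chains store the past of $z$. Suppose that
$|z|\le2$. By~\eqref{eq:z}, $z$ is Lipschitz with constant
$4+3\kappa\le4+\rho$. Hence $\pm z$ and $\chi\circ z$ have a common Lipschitz
constant $\Lambda'$ that depends only on $\chi$. If $B$ is large,
\eqref{eq:approx} and~\eqref{eq:head} show that the inputs $X^\pm_{-1}$ and
$Y_{-1}$ stay within $\eta/2$ of $\pm z(t)$ and $\chi(z(t))$. The initial
states of the chains are within $\eta/2$ of the values of these functions at
the times $-k/\lambda$. Lemma~\ref{lem:delay} then bounds the error of each
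chain by $\eta/2+3\Lambda'/\sqrt B+1/B$. We fix $B$ large enough for the above,
and so that both this number and $\eps/\kappa$ are at most $\eta$. Then, for
all $t\ge0$ and $0\le k<J$,
\begin{equation}\label{eq:taps}
\big|X^\pm_k(t)\mp z(t-k/\lambda)\big|\le\eta,\qquad
\big|Y_k(t)-\chi\big(z(t-k/\lambda)\big)\big|\le\eta .
\end{equation}

\step Fifth, we prove the two claims. For~\ref{it:complete}, let $z$ be the
signal of a sequence whose windows satisfy $\Phi$ until $T$, continued
arbitrarily afterwards. It solves~\eqref{eq:z} with
$v=(\dot z+\kappa z)/(4+\kappa)\in[-1,1]$. Take $\theta=-\eps$. Each
inequality in~\eqref{eq:hardD} involves at most six states. By
Lemma~\ref{lem:signal}\ref{it:encode}, \eqref{eq:head} and~\eqref{eq:taps}, the
solution stays in $\DD$ until time~$T$.

For~\ref{it:sound}, take a control path $u_{v(t)}$ that keeps the solution of
$f+\eps e$ in $\DD$ forever. By~\eqref{eq:Da} and~\eqref{eq:head}, we have
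$|z|\le1+7\eta\le2$. Hence $z$ is $(4+\rho)$-Lipschitz and~\eqref{eq:taps}
holds. The other inequalities in~\eqref{eq:hardD} now give~\eqref{eq:signal}
with $\tau=12\eta$, and Lemma~\ref{lem:signal}\ref{it:decode} applies.
\end{proof}

\subsection{Dichotomy theorem}
\label{ssec:dichotomy}

Putting the two sides together, we obtain the classification.

\begin{theorem}\label{th:main}
Let $\UU$ be a nonempty rational polytope, and let $\Sigma$ be a finite family
of nondecreasing, Lipschitz, efficiently computable functions.
\begin{enumerate}
\item Suppose that $\UU$ has a greatest element, or that all functions in
$\Sigma$ are concave. Then $\Viab(\Sigma,\UU)$ can be solved in polynomial
time. Moreover, there is a horizon $T$, polynomial in $S$, such that every
instance satisfies
\[
x_0\in\VV_T(f,\DD)\implies x_0\in\VV(f+\eps e,\DD).
\]
\item In every other case, $\Viab(\Sigma,\UU)$ is PSPACE-complete. Moreover,
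for each $d\ge2$ there is an instance of size polynomial in $d$ such that
\[
x_0\in\VV_{2^d}(f-\eps e,\DD)\qquad\text{and}\qquad
x_0\notin\VV(f+\eps e,\DD).
\]
Both statements remain true for stable acyclic networks with one unit that
admit a reduction of $\UU$ to a segment.
\end{enumerate}
\end{theorem}

\begin{proof}
The first item follows from Propositions~\ref{pr:algorithms}
and~\ref{pr:horizon}. In the second item, the bound on space is in
Proposition~\ref{pr:algorithms}. By Proposition~\ref{pr:hard}, instances of
the window problem that survive forever are mapped to yes-instances, and all
others to no-instances. Lemma~\ref{lem:window} then gives both the hardness
and the instances with long horizons. The reduction to a segment is the third
part of the proof of Proposition~\ref{pr:hard}.
\end{proof}

The separation between polynomial and superpolynomial horizons does not rest
on any conjecture of complexity theory. Note also that the comparison theorem
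of \cite{DGV} applies to the hard instances and leaves a single scalar
control. The difficulty therefore comes neither from the number of controls
nor from any instability of the dynamics. The theorem does not address exact
membership ($\eps=0$), control sets that are not polytopes, or controls that
enter nonlinearly.

\section{Application to restocking under depensatory recruitment}
\label{sec:application}

We consider a population divided into $n$ classes, by stage and by location,
with abundances $x\in\RR^n_+$ governed by
\begin{equation}\label{eq:stock}
\dot x=Ax+\sum_{l=1}^r b_l\,\sigma_\nu\big(\scal{\pi_l}{x}+p_l\big)+Cu .
\end{equation}
The matrix $A$, whose off-diagonal entries are nonnegative, describes
mortality, maturation, migration and density independent reproduction. The
spawning stock of ground $l$ is $\scal{\pi_l}{x}+p_l$, with $\pi_l\ge0$ and
$p_l\ge0$, and the vector $b_l\ge0$ distributes its recruits. The matrix
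$C\ge0$ distributes the releases $u_1,\dots,u_m$ of $m\ge2$ hatcheries. The
manager must keep the indicators $Gx$, where $G\ge0$, above thresholds~$g$.
For recruitment we take the law used in \cite{Myers},
\[
\sigma_\nu(s)=\frac{s^\nu}{1+s^\nu}\qquad(s\ge0),
\]
with a fixed rational $\nu\ge1$. For $\nu=1$ this is the Beverton--Holt law.
For $\nu>1$ recruitment is \emph{depensatory}: the number of recruits per
spawner falls when the stock is low. For $s<0$ we set $\sigma_1(s)=s$, and
$\sigma_\nu(s)=0$ if $\nu>1$. The hatcheries have either separate capacities
or a shared budget:
\[
\UU_{\rm sep}=[0,1]^m,\qquad
\UU_{\rm sh}=\{u\ge0\mid u_1+\dots+u_m\le1\}.
\]

\begin{proposition}\label{pr:stock}
For the instances in Definition~\ref{de:problem} that have the
form~\eqref{eq:stock} with $x_0\ge0$, the complexity of the viability problem
is as follows.
\begin{center}
\begin{tabular}{l|cc}
 & separate capacities & shared budget\\\hline
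$\nu=1$ & polynomial time & polynomial time\\
$\nu>1$ & polynomial time & PSPACE-complete
\end{tabular}
\end{center}
The problem in the last cell remains PSPACE-complete with one spawning ground.
\end{proposition}

\begin{proof}
The functions $\sigma_\nu$ are nondecreasing, Lipschitz and efficiently
computable. The function $\sigma_1$ is concave, and $\UU_{\rm sep}$ has a
greatest element. Thus Proposition~\ref{pr:algorithms} gives all the upper
bounds. For hardness, we check that the network~\eqref{eq:hard} can be given
the signs required in~\eqref{eq:stock}.

\step First, we choose the constants. For $\UU_{\rm sh}$, the functions
$\alpha^+(u)=2u_1-1$ and $\alpha^-(u)=2u_2-1$ have the properties in
Lemma~\ref{lem:tradeoff}. Since $\nu>1$, there is a rational $a>0$ with
$\sigma_\nu''(a)>0$. As $a'\downarrow0$, the function $\chi$ associated with
the segment $[a-a',a+a']$ converges uniformly on $[-1,1]$ to $s^2-1$. Choose
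a rational $a'<a/25$ so small that $\sigma_\nu$ is strictly convex on this
segment and that $\rho\ge1/2$. We may then take $\kappa=1/6$, $\widehat a=a$,
$a^+=a'$ and $a^-=0$. As $\beta<0$, we may also take $\beta^+=0$.

\step Second, we translate the states. Add $25=(4+\kappa)/\kappa$ to $Z^\pm$
and to all $X^\pm_k$, and subtract $\widehat\beta_0-25\beta^-$ from all $Y_k$.
The equations along the chains are unchanged, and the others become
\[
\dot Z^+=\tfrac{25}3u_1-\tfrac16Z^+,\qquad
\dot Z^-=\tfrac{25}3u_2-\tfrac16Z^-,\qquad
Y_{-1}=\widehat\gamma\,\sigma_\nu(a'Z^++a-25a')+\beta^-Z^- .
\]
This is of the form~\eqref{eq:stock} with $r=1$. The translated initial state
is nonnegative if the initial values of the $Y_k$ are rounded upwards. A
translation changes the thresholds and the bound $S$, but not the answer.
\end{proof}

With Beverton--Holt recruitment, a budget can thus be allocated among any
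number of classes by convex programming, over a horizon of order $S/\eps$.
With depensation and separate capacities, one simulation at full release is
enough. With depensation and a shared budget, no algorithm is efficient on all
such models, unless $\mathrm{P}=\mathrm{PSPACE}$. This is a worst case
statement, and particular models may well be easier.

\appendix

\section{Comparison lemma and delay lemma}
\label{app}

The first lemma is classical \cite{Volkmann}; see also \cite[Lemma~9]{DGV}.
We prove it in the form that we use, with measurable controls and subsolutions.

\begin{lemma}\label{lem:comparison}
Let $f$ be a monotone dynamics and $u(\cdot)$ a control path. Let $x(\cdot)$
and $x'(\cdot)$ be absolutely continuous, with $x(0)\preceq x'(0)$ and
\[
\dot x-f(x,u(t))\preceq\dot x'-f(x',u(t))\qquad\text{almost everywhere.}
\]
Then $x(t)\preceq x'(t)$ for all $t$.
\end{lemma}

\begin{proof}
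Let $\mu(t)$ be the maximum of $\scal{x(t)-x'(t)}{y}$ over the compact set of
all $y\in K^\oplus$ with $\scal{e}{y}=1$. The function $\mu$ is absolutely
continuous, $x\preceq x'+\mu e$, and $\mu(0)\le0$. At almost every time, any
maximizer $y$ satisfies $\dot\mu=\scal{\dot x-\dot x'}{y}$. As
$\scal{x'+\mu e-x}{y}=0$, quasimonotonicity gives
\[
\dot\mu\le\scal{f(x,u)-f(x',u)}{y}
\le\scal{f(x'+\mu e,u)-f(x',u)}{y}\le L|\mu| ,
\]
where $L$ is the Lipschitz constant of $f$. By Gronwall's lemma, $\mu$ stays
nonpositive.
\end{proof}

The second lemma measures how well a linear chain reproduces a delay.

\begin{lemma}\label{lem:delay}
Let $\lambda,N$ be positive integers and $J=\lambda(N+1)$. Let
$\psi:\RR\to\RR$ be $\Lambda$-Lipschitz, let $|\theta|\le\eps$, and let
$y_{-1}$ be continuous with $|y_{-1}(t)-\psi(t)|\le\omega$ for $t\ge0$.
Suppose that, for $0\le k<J$,
\[
\dot y_k=\lambda(y_{k-1}-y_k)+\theta,\qquad
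|y_k(0)-\psi(-k/\lambda)|\le\omega .
\]
Then, for all $t\ge0$ and $0\le k<J$,
\[
|y_k(t)-\psi(t-k/\lambda)|\le
\omega+3\Lambda\sqrt{(N+1)/\lambda}+(N+1)\eps .
\]
\end{lemma}

\begin{proof}
Put $\ell=\sqrt J/\lambda=\sqrt{(N+1)/\lambda}\ge1/\lambda$, and let
$\bar\psi(t)$ be the mean of $\psi$ over $[t-\ell,t+\ell]$. Then
$|\bar\psi-\psi|\le\Lambda\ell/2$, and the derivative of $\bar\psi$ is
$(\Lambda/\ell)$-Lipschitz. For $k\ge-1$, set
$d_k(t)=y_k(t)-\bar\psi(t-k/\lambda)$. Both $|d_{-1}(t)|$ and $|d_k(0)|$ are at
most $\omega+3\Lambda\ell/2$. By Taylor's formula,
\[
\big|\dot d_k-\lambda(d_{k-1}-d_k)\big|\le\eps+\frac{\Lambda}{2\ell\lambda}.
\]
Variation of constants and induction on $k$ give
\[
\sup_{t\ge0}|d_k(t)|\le\omega+\frac{3\Lambda\ell}2
+\frac{k+1}\lambda\Big(\eps+\frac\Lambda{2\ell\lambda}\Big)
\le\omega+2\Lambda\ell+(N+1)\eps ,
\]
since $k+1\le J=\ell^2\lambda^2$. Adding $|\bar\psi-\psi|\le\Lambda\ell/2$
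completes the proof.
\end{proof}

\end{document}
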